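# SHORT CYCLES IN THE PRIMAL APPROACH TO THE INDEPENDENT ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the primal method for independent matchings of cardinality $r$, with arbitrary real weights, when a step may exchange at most $k$ edges ($2\le k\le r$). For the ordinary assignment problem, steepest descent reaches a local optimum in $r^{O((r/k)\log^4(2r/k))}$ steps, and the number of strict local optima obeys the same bound. Both are thus polynomial when $k$ is a fixed fraction of $r$. For $25\le k\le r/32$ both can be $2^{\Omega(r/k)}$. For arbitrary matroids and $m$ edges we obtain the bound $m^{O(r\log^4 r/\sqrt k)}$. It rests on a polynomial of degree $O(r\log^4 r/\sqrt k)$ which separates a local optimum from all lighter solutions. In the above range of $k$, this degree is best possible up to the logarithmic factor.

## 1. Introduction

S. Fujishige [9] proved that an independent matching has minimum weight among those of its cardinality $r$ exactly when its auxiliary graph has no negative cycle. His primal algorithm cancels a negative cycle with the fewest arcs, and so it turns to long cycles only when the short ones are exhausted. He also pointed out that a primal computation may be truncated. This suggests truncating the optimality test itself. *What does the absence of negative cycles exchanging at most $k$ edges certify, and how soon does a primal method confined to such cycles stop?*

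Minimum-mean cycle cancelling is well understood for flows [11], and it has been adapted to submodular flows and matroids [7,16]. These methods allow cycles of any length. If only short cycles are allowed, the best step need not close any fixed share of the gap to the optimum, and the usual convergence argument fails.

For exchanges of bounded size, J. Lee, M. Sviridenko and J. Vondrák [13] bound the quality of a locally optimal common independent set whose cardinality is not prescribed. Local search takes exponential time under every pivot rule for the travelling salesman problem [12]. Upper bounds for general local search are known when there are few distinct weights [10]. As for counting, strict local optima of the assignment problem form a reverse-free set of permutations, so J. Cibulka's theorem [6] bounds their number by $r^{r/2+o(r)}$. B. Manthey and J. van Rhijn [15] count 2-optimal tours in random instances. We know of no earlier subexponential bound, for arbitrary weights, on either the number of steps or the number of strict local optima, even for the assignment problem with $k=r/10$.

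We shall show that for the ordinary assignment problem the logarithm of either quantity is, in the worst case, $r/k$ up to factors polylogarithmic in $r$ (for $25\le k\le r/32$). For arbitrary matroids we obtain an upper bound with $r/\sqrt k$ in place of $r/k$. Its basis is Theorem 5.1, a graded form of Fujishige's criterion. If there is no negative cycle, there is no lighter solution. If there is no short negative cycle, the lighter solutions lie on a hypersurface of low degree which misses the current solution. Section 6 treats the algorithm, and Section 7 gives the lower bounds.

## 2. Definitions and Preliminary Lemmas

Logarithms are to base 2 and all implied constants are absolute. We write $\chi_X$ for the incidence vector of a set $X$. Cycles in directed graphs are directed and have no repeated vertex. A *cover* of a directed graph is a set of arcs in which every vertex is the tail of exactly one arc and the head of exactly one arc.

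The first three lemmas are known.

**Lemma 2.1** (Brualdi [5]): For bases $B$ and $X$ of a matroid there is a bijection $\pi:X\to B$, identical on $X\cap B$, such that $B-\pi(f)+f$ is a base for every $f\in X-B$.

**Lemma 2.2** (Tomizawa and Iri; see [9, Lemma 5.1] and [18, Chapter 39]): Let $B$ be a base, $S\subseteq B$ and $T\cap B=\emptyset$. If there is exactly one bijection $\pi:T\to S$ for which all the sets $B-\pi(f)+f$ are bases, then $(B-S)\cup T$ is a base.

**Lemma 2.3** (Goemans; see [17]): Let $w\in\mathbb R^m$, $m\ge2$, and $y_1,\dots,y_t\in\{-1,0,1\}^m$. If $0<w\cdot y_{i+1}\le \frac12\, w\cdot y_i$ for all $i<t$, then $t=O(m\log m)$.

**Lemma 2.4**: For each integer $z\ge0$ there is a polynomial $R$ of degree at most $2z$, in any given number of variables, such that $R(0)=1$ and $R(y)=0$ for all integer vectors $y$ with $0<\|y\|_1\le z$.

(Proof) For a nonnegative integer vector $a$ put $R_a(y)=\prod_j\prod_{0\le i<a_j}(y_j^2-i^2)$. For a nonnegative integer vector $b$, we have $R_a(b)\ne0$ if and only if $b\ge a$. The matrix $(R_a(b))$ with $\|a\|_1,\|b\|_1\le z$ is therefore triangular with nonzero diagonal. Hence a linear combination of these $R_a$ has the required values at nonnegative vectors. It is even in each variable. Q.E.D.

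## 3. Formulation of the Problem

Let $G(V_1,V_2;A)$ be a bipartite graph with $m$ edges, a weight function $w:A\to\mathbb R$, and a matroid on each of $V_1$ and $V_2$. A *solution* is a matching of $r$ edges whose ends are independent on both sides. We assume that a solution exists, and we discard edges having a matroid loop as an end. The *ordinary assignment problem* is the case where $|V_1|=|V_2|=r$ and both matroids are free.

Let $N_i$ be the matroid on $A$ whose independent sets are the sets of at most $r$ edges with distinct and independent ends in $V_i$. The solutions are the common bases of $N_1$ and $N_2$.

Fix an integer $k$ with $2\le k\le r$. A *$k$-exchange* replaces a solution $B$ by a different solution $X$ with $|B-X|\le k$. Its *gain* is $w(B)-w(X)$. For $\gamma\ge0$, we call $B$ *$\gamma$-stable* if no $k$-exchange from $B$ has gain greater than $\gamma$. We call $B$ *$k$-optimal* if it is $0$-stable, and *strictly $k$-optimal* if every $k$-exchange from it has negative gain.

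For $w'=w-\gamma\chi_B$ we have

$$w'(X)-w'(B)=w(X)-w(B)+\gamma|B-X|. \tag{3.1}$$

Thus a $\gamma$-stable solution $B$ is $k$-optimal with regard to $w'$.

Throughout, we put

$$L=\log(2r/k),\qquad \varphi=c_0L^3/k,$$

where $c_0\ge24$ is a sufficiently large constant.

## 4. Auxiliary Graphs without Short Negative Cycles

Let $B$ be a solution. For $i=1,2$ and $f\in A-B$, let $C_i(f)$ be the nonempty set of those $e\in B$ for which $B-e+f$ is a base of $N_i$. For $e\in B$ put $C_i(e)=\{e\}$.

The directed graph $D_B$ has vertex set $B$. For each $f\in A$, $e\in C_1(f)$ and $e'\in C_2(f)$, it has an arc $a=(e,f,e')$ from $e$ to $e'$, with *label* $f$ and *length*

$$\ell(a)=w(f)-w(e).$$

In particular, each vertex carries a loop of length zero. Apart from these loops, $D_B$ is a condensed form of the auxiliary graph of [9]. An arc stands for a path, of at most six arcs, from one reversed edge of $B$ to the next.

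For any solution $X$, Lemma 2.1 gives bijections $\pi_i:X\to B$ with $\pi_i(f)\in C_i(f)$. The arcs $(\pi_1(f),f,\pi_2(f))$, $f\in X$, form a cover of length $w(X)-w(B)$, which we call a *cover of $X$*.

To *cancel* a cycle is to remove its vertices from $B$ and add its labels. The next lemma adapts the arguments of [7,9,16] to cycles of bounded size.

**Lemma 4.1**: Let $-\mu\le0$ be the least mean length of a cycle of $D_B$ with at most $k$ arcs.

(i) Every $k$-exchange from $B$ has gain at most $k\mu$.

(ii) If $\mu>0$, let $Q$ be a cycle of mean $-\mu$ with the fewest arcs. Cancelling $Q$ is a $k$-exchange of gain at least $\mu$.

In particular, $B$ is $k$-optimal if and only if $D_B$ has no negative cycle with at most $k$ arcs.

(Proof) A cover of $X$ consists of zero loops on $B\cap X$ and cycles on $B-X$. This gives (i).

For (ii), let $S$ be the vertex set of $Q$. The labels of $Q$ lie outside $B$. They are distinct, since interchanging the heads of two arcs with the same label would split $Q$ into two smaller cycles of mean $-\mu$.

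Suppose that on one of the two sides the labels can be matched to $S$ in a second way. This gives a cover $Y$ of $S$ with $\ell(Y)=\ell(Q)$, containing an arc whose tail is not the predecessor of its head on $Q$. That arc and a path of $Q$ form a cycle with fewer than $|S|$ arcs. The rest of the multiset union of $Q$ and $Y$ decomposes into cycles on $S$. All these cycles have mean at least $-\mu$, and the overall mean is $-\mu$. So the smaller cycle has mean $-\mu$, a contradiction. Lemma 2.2 now applies on both sides. Q.E.D.

Next, let $D$ be any directed graph on $n\le r$ vertices, with real arc lengths $\ell$ and a zero loop at each vertex. Suppose that $D$ has a negative cycle, and let $-\Delta<0$ be the least length of a cover. By duality for the assignment problem, there are vertex functions $u,v$ such that

$$c(a):=\ell(a)-u(\operatorname{tail}a)-v(\operatorname{head}a)\ge0,\qquad c(Y)=\ell(Y)+\Delta \tag{4.1}$$

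for every arc $a$ and every cover $Y$. For a vertex function $g$, write $\nabla g(a)=g(\operatorname{head}a)-g(\operatorname{tail}a)$.

The following lemma is our main tool. Its last step is the ball-growing argument of [14,19].

**Lemma 4.2**: Suppose in addition that $D$ has no negative cycle with at most $k$ arcs. Then there are a vertex function $g$ with values in $[0,1]$, a sign $\varepsilon\in\{1,-1\}$ and an integer $s\ge k/24$ such that

$$|\{g=1\}|\ge s,\qquad |\{g>0\}|\le\min(2s,\,n/2), \tag{4.2}$$

$$\varepsilon\nabla g(a)\le\varphi\,\bigl(1+s\,c(a)/\Delta\bigr)\quad\text{for every arc }a. \tag{4.3}$$

Moreover, every cover $Y$ with $\ell(Y)\le\Delta$ satisfies

$$\sum_{a\in Y}|\nabla g(a)|\le8\varphi s. \tag{4.4}$$

(Proof)

(I) *Many distant pairs.* Put $\alpha(x)=-u(x)-v(x)$. Applying (4.1) to the zero loops, we get $\alpha\ge0$ and $\sum_x\alpha(x)=\Delta$. The length of a closed walk is the sum of $c(a)-\alpha(\operatorname{tail}a)$ over its arcs.

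Fix a cover of length $-\Delta$. Then $c$ vanishes on it. Let $Z$ be the vertex set of its negative cycles and $\sigma$ the successor map on $Z$. Each of these cycles has more than $k$ vertices, and $\alpha=0$ outside $Z$. Put $h=\lfloor k/2\rfloor\ge k/3$ and

$$\beta(z)=\alpha(z)+\alpha(\sigma z)+\dots+\alpha(\sigma^{h-1}z)\qquad(z\in Z).$$

Then $\beta(z)\le\Delta$ and $\sum_z\beta(z)=h\Delta$. Every walk from $\sigma^hz$ to $z$ with at most $h$ arcs has $c$-value at least $\beta(z)$. Otherwise it would complete a negative closed walk with at most $k$ arcs.

Arrange the values of $\beta$ as $\beta_1\ge\beta_2\ge\cdots$. Those with index greater than $h/2$ sum to at least $h\Delta/2$, while $\sum_{h/2<i\le n}1/i=O(L)$. Hence there is $j>h/2$ with

$$j\beta_j=\Omega(h\Delta/L). \tag{4.5}$$

In the rest of the proof, distances are measured with the arc values $1/h+c(a)/\beta_j$. For each of the $j$ vertices $z$ with the largest $\beta(z)$, the distance from $\sigma^hz$ to $z$ is at least 1.

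(II) *Two large distant sets.* Put $J=\lceil\log(7n/h)\rceil=O(L)$ and $\delta=1/(6J+6)$. We claim that for some $\rho$ and some function $\psi$, which is the distance from a vertex set or the distance to a vertex set,

$$|\{\psi\le\rho\}|\ge j/4,\qquad|\{\psi>\rho+\delta\}|\ge j/4. \tag{4.6}$$

Suppose not. Then any out-ball or in-ball around a set which has at least $j/4$ vertices has more than $3n/4$ vertices after its radius is increased by $\delta$.

For each of the $j$ pairs in (I), the out-ball of radius $1/3$ around $\sigma^hz$ and the in-ball of radius $1/3$ around $z$ are disjoint. So, for one of the two directions, there is $T\subseteq Z$ with $|T|\ge j/2$ such that the ball of radius $1/3$ around each member of $T$ has at most $n/2$ vertices. We take balls in this direction.

Cut the cycles on $Z$ into at most $7n/h$ paths of at most $\lfloor h/6\rfloor+1$ vertices. From each path meeting $T$, select its first vertex in $T$ in the case of out-balls, and its last in the case of in-balls. The ball of radius $1/6$ around the selected set contains $T$. So the ball of radius $1/6+\delta$ has more than $3n/4$ vertices.

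Divide the selected set into two nearly equal parts. The ball of the same radius around one part has at least $3n/8\ge j/4$ vertices. Increasing the radius by $\delta$ again gives more than $3n/4$ vertices. After at most $J$ divisions we reach a single member of $T$, with radius at most $1/6+(J+1)\delta=1/3$. This contradicts the choice of $T$ and proves (4.6).

(III) *The function $g$.* If $|\{\psi\le\rho+\delta/2\}|\le n/2$, consider the sets $U(x)=\{\psi\le x\}$ for $x\in[\rho,\rho+\delta/2]$. Otherwise consider $U(x)=\{\psi>x\}$ for $x\in[\rho+\delta/2,\rho+\delta]$. In both cases the sets are nested, with sizes between $j/4$ and $n/2$.

Divide the interval into $J'=\lceil\log(2n/j)\rceil=O(L)$ equal parts. For one part $[x,x']$, the sizes of $U(x)$ and $U(x')$ differ by a factor of at most 2. Let $s$ be the smaller size, so that $s\ge j/4\ge k/24$. Let $g$ be 1 on the smaller set, 0 outside the larger set, and the linear interpolation in $\psi$ between them. Then (4.2) holds.

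The function $g$ is a monotone function of $\psi$ with slope at most $2J'/\delta=O(L^2)$ in absolute value. By the triangle inequality there is a sign $\varepsilon$ such that

$$\varepsilon\nabla g(a)\le O(L^2)\bigl(1/h+c(a)/\beta_j\bigr)$$

for all arcs. With (4.5) and $j\le4s$, this gives (4.3).

Finally, let $\ell(Y)\le\Delta$, so that $c(Y)\le2\Delta$. The numbers $\varepsilon\nabla g(a)$, $a\in Y$, sum to zero. At most $2s$ of them are positive, and by (4.3) the positive ones sum to at most $4\varphi s$. This proves (4.4). Q.E.D.

**Remark 1**: A directed graph with no short cycle at all has a small set of vertices meeting every cycle [19]. The analogue for negative cycles is false. On $\mathbb Z_n$, give the arc from $x$ to $y\ne x$ the length $((y-x)\bmod n)-2$. Every negative cycle has more than $n/2$ arcs, yet every set of more than $n/2$ vertices carries one. Lemma 4.2 takes the place of such a hitting set.

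## 5. Fundamental Theorems

**Theorem 5.1**: Let $B$ be a $k$-optimal solution, for arbitrary matroids and real weights. There is a real polynomial $p$ in variables $x_f$ ($f\in A$), of degree $O(r\log^4r/\sqrt k)$, such that $p(\chi_B)\ne0$ and $p(\chi_X)=0$ for every solution $X$ with $w(X)<w(B)$.

The proof uses Lemma 4.2 to obtain two approximate weight splittings in the sense of Frank [8]. We regard them as coordinates in the plane, which we divide by a randomly shifted quadtree, a device familiar from [1].

(Proof) Put $\lambda=\sqrt\varphi\ge r^{-1/2}$ and $K=2\lfloor\log r\rfloor+3$. We shall obtain degree $O(\lambda r\log^2r)$, which suffices since $L\le\log r$. If $16\lambda K\ge1$, we may take $\prod_{e\in B}x_e$. So assume $16\lambda K<1$. In particular, $\varphi\le\lambda$.

(I) *The induction.* A *system* consists of finite sets $B\subseteq E$ with $|B|\le r$, weights $w$ on $E$, and nonempty sets $C_1(f),C_2(f)\subseteq B$ for $f\in E$, with $C_i(e)=\{e\}$ for $e\in B$. We require that its graph $D$, defined as $D_B$ was, have no negative cycle with at most $k$ arcs.

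A set $X\subseteq E$ is *light* if $w(X)<w(B)$ and there are bijections $\pi_i:X\to B$ with $\pi_i(f)\in C_i(f)$ for $i=1,2$. A *separator* is a polynomial which is nonzero at $\chi_B$ and zero at $\chi_X$ for every light $X$.

The *$i$-blocks* are the classes of the finest partition of $B$ in which every $C_i(f)$ lies within one class. The *components* are defined in the same way from the sets $C_1(f)\cup C_2(f)$. For each $e\in B$, add the logarithms of the sizes of its 1-block, its 2-block and its component. Let $\Phi$ be the total over all $e$, so that $0\le\Phi\le3r\log r$.

We show by induction on $n=|B|$ that every system has a separator of degree at most $\kappa\Phi$, where $\kappa$ is a sufficiently large constant times $\lambda\log r$. The theorem then follows from Lemmas 2.1 and 4.1.

If $D$ has no negative cycle, there is no light set and we take the constant 1. If there are several components, each defines a smaller system, and a light set restricts to a light set in at least one of them. The product of their separators will do, since $\Phi$ is additive.

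There remains the case of one component and a negative cycle. We shall reduce it to a system on the same $B$ with several components.

(II) *Points in the plane.* Take $u,v,c,g,\varepsilon,s$ from (4.1) and Lemma 4.2. Multiply the weights by a positive number so that $\Delta=\varphi s$. Then $\varepsilon\nabla g(a)\le\varphi+c(a)$.

For $e\in B$ put $\xi_1(e)=w(e)+u(e)$, $\xi_2(e)=v(e)$, and

$$P_1(e)=\bigl(\xi_1(e),\ \xi_1(e)-\varepsilon g(e)\bigr),\qquad P_2(e)=\bigl(\xi_2(e),\ \xi_2(e)+\varepsilon g(e)\bigr).$$

For $f\in E$, let $P_i(f)$ be the coordinatewise maximum of $P_i(e)$ over $e\in C_i(f)$. The *height* of a point $(\xi,\eta)$ is $|\xi-\eta|$. Thus $P_i(e)$ has height $g(e)$ for $e\in B$.

For an arc $a=(e,f,e')$ we have

$$P_1(e)+P_2(e')=\bigl(w(f)-c(a),\ w(f)-c(a)+\varepsilon\nabla g(a)\bigr)\le\bigl(w(f),\,w(f)+\varphi\bigr).$$

Every pair in $C_1(f)\times C_2(f)$ gives an arc, so $P_1(f)+P_2(f)$ satisfies the same upper bound. Call $a$ *short* if $c(a)+|\nabla g(a)|\le\lambda$. By subtraction, a short arc satisfies

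$$P_1(f)-P_1(e)\in[0,2\lambda]^2,\qquad P_2(f)-P_2(e')\in[0,2\lambda]^2. \tag{5.1}$$

By (4.1) and (4.4), a cover of a light set has at most $9\varphi s/\lambda=9\lambda s$ arcs which are not short.

(III) *Cells.* We shall choose $\theta\in(1/2,1)$, different from the heights of all the points $P_i(f)$, and a real number $\tau_W$ for each $i$-block $W$, $i=1,2$. Each such block has its own copy of the plane, containing the points $P_i(f)$ with $C_i(f)\subseteq W$.

Divide this plane into half-open squares of side $1/4$, with a corner at $(\tau_W,\tau_W)$. Recursively divide into four every square which contains a point of the plane of height $\theta$. The undivided squares are the *cells*. Each $P_i(f)$ lies in exactly one cell, the *$i$-cell of $f$*.

A cell is *high* or *low* according as its heights are all above or all below $\theta$. An element is *mixed* if one of its two cells is high and the other low. A pair $(e,i)$ with $e\in B$ is *exposed* if $P_i(e)+[0,2\lambda]^2$ is not contained in the $i$-cell of $e$.

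Form a new system as follows. Delete the mixed elements. Replace each $C_i(f)$ by its members having the same $i$-cell as $f$, and delete $f$ if there are none. All elements of $B$ remain, and the new graph is a subgraph of $D$.

No new component meets both $\{g>\theta\}$ and $\{g<\theta\}$. By (4.2), the new system has several components, and at least $s$ elements of $B$ now lie in components of size at most $n/2$. Also, each new $i$-block lies within one $i$-cell.

(IV) *Choice of the cells.* For an $i$-block $W$, consider the multiset of values $\xi_i(e)$, $e\in W$, and let $\nu$ be a median. Divide $(\nu,\nu+1/4]$ into $K$ equal half-open intervals. One of them, $I$, has the following two properties.

- $I$ contains no more values than lie above it.
- $I-1/4$ contains no more values than lie below it.

Indeed, $t$ failures of either property require at least $2^t-1$ values, so each property fails at most $\lfloor\log r\rfloor+1$ times.

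Let $n_W$ be the number of values above $I$ or below $I-1/4$. Then $I+\frac14\mathbb Z$ contains at most $2n_W$ values. Choose $\tau_W$ uniformly from the upper half of $I$, an interval of length $1/(8K)$. Independently, choose $\theta$ uniformly from $(1/2,1)$.

The column $[\tau_W-1/4,\tau_W)$ of the initial grid contains $\nu$, but none of the $n_W$ values just counted. Each of the corresponding elements thus lies in a new block of size at most $|W|/2$. All three partitions are only refined. Hence the value $\Phi'$ of the new system satisfies

$$\Phi'\le\Phi-s-\sum_Wn_W, \tag{5.2}$$

where the sum is over the blocks of both sides.

We now estimate the number of exposed pairs. Let $e$ belong to the $i$-block $W$.

If $g(e)=0$, the cell of $e$ is an initial square on the diagonal. Exposure requires a point of $\tau_W+\frac14\mathbb Z$ in $(\xi_i(e),\xi_i(e)+2\lambda]$. Since $2\lambda<1/(8K)$, this can occur only if $\xi_i(e)\in I+\frac14\mathbb Z$, and then with probability at most $16\lambda K$. The expected contribution of these elements of $W$ is at most $32\lambda Kn_W$.

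If $g(e)>0$, fix $\theta$ and put $\rho=|g(e)-\theta|$. Let $b$ be the power of 2 with $\rho/4<b\le\rho/2$. The grid square of side $b$ containing $P_i(e)$ has no point of height $\theta$, so it lies in the cell of $e$. Exposure therefore requires a point of $\tau_W+b\mathbb Z$ within $2\lambda$ above one of the two coordinates of $P_i(e)$. This has probability at most

$$2\cdot8K\cdot2\lambda\Bigl(\frac1{8Kb}+2\Bigr)\le\frac{16\lambda}{\rho}+64\lambda K.$$

Taking the minimum with 1 and averaging over $\theta$, we get $O(\lambda\log(1/\lambda)+\lambda K)=O(\lambda\log r)$. There are at most $2s$ elements with $g(e)>0$.

We can therefore fix the choices so that the number $M$ of exposed pairs satisfies

$$M=O(\lambda\log r)\Bigl(s+\sum_Wn_W\Bigr). \tag{5.3}$$

(V) *The polynomial.* Define an affine map $\Lambda(x)$ with the following coordinates.

- For each side $i$ and each occupied $i$-cell, the sum of $x_f-\chi_B(f)$ over the elements $f$ of that cell.
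- For each mixed element $f$, the variable $x_f$.

Then $\Lambda(\chi_B)=0$.

Let $X$ be light, with bijections $\pi_1,\pi_2$. Call $f\in X$ *regular* if its arc $(e,f,e')=(\pi_1(f),f,\pi_2(f))$ is short and neither $(e,1)$ nor $(e',2)$ is exposed. By (5.1), a regular $f$ has the same $i$-cell as $\pi_i(f)$ for both $i$. It is not mixed, because $|g(e)-\theta|>2\lambda$ when $(e,1)$ is not exposed, while $|g(e')-g(e)|\le\lambda$.

At most $9\lambda s+M$ elements of $X$ are not regular. Each of them contributes at most 5 to the norm of $\Lambda(\chi_X)$. Hence

$$\|\Lambda(\chi_X)\|_1\le z:=\lfloor5(9\lambda s+M)\rfloor. \tag{5.4}$$

Suppose that $\Lambda(\chi_X)=0$. Then $X$ has no mixed element, and every cell contains equally many elements of $X$ and of $B$. In the plane of one $i$-block, number the rows and columns of initial squares increasingly. Since $P_i(f)\ge P_i(\pi_i(f))$, the row and column numbers of $f$ are at least those of $\pi_i(f)$. Their totals over $f$ agree, so $f$ and $\pi_i(f)$ lie in the same initial square. Repeating the argument within each divided square, we see that they lie in the same cell. Thus $X$ is light in the new system.

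The new system has several components, so by (I) it has a separator $p'$ of degree at most $\kappa\Phi'$. Take $R$ from Lemma 2.4 and put

$$p(x)=R(\Lambda(x))\,p'(x).$$

Then $p(\chi_B)\ne0$. At a light set $X$, the first factor vanishes if $\Lambda(\chi_X)\ne0$, by (5.4), and the second vanishes otherwise. By (5.2) and (5.3), the degree is at most $2z+\kappa\Phi'\le\kappa\Phi$. Q.E.D.

**Theorem 5.2**: For every $\gamma\ge0$, the weights of the $\gamma$-stable solutions are covered by at most $N$ closed intervals of length $2\gamma r$, where

$$N=m^{O(r\log^4r/\sqrt k)}\quad\text{for arbitrary matroids}, \tag{5.5}$$

$$N=r^{O((r/k)\log^4(2r/k))}\quad\text{for the ordinary assignment problem}. \tag{5.6}$$

(Proof)

(I) *Arbitrary matroids.* We use the triangular criterion of the linear algebra method [2]. Let $B_1$ be a lightest $\gamma$-stable solution. As long as possible, let $B_{j+1}$ be a lightest $\gamma$-stable solution of weight greater than $w(B_j)+\gamma r$. It suffices to bound the length of this sequence.

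Apply Theorem 5.1 to $B_j$ with the weights $w-\gamma\chi_{B_j}$, obtaining a polynomial $p_j$. By (3.1), $p_j(\chi_{B_i})=0$ for $i<j$, whereas $p_j(\chi_{B_j})\ne0$. So the $p_j$ are linearly independent as functions on $\{0,1\}^m$. Such functions of degree at most $d$ form a space of dimension at most $(m+1)^d$. This gives (5.5).

(II) *The ordinary assignment problem.* Put $\Psi(n)=n\max\{0,\log(24n/k)\}$ and $\Psi(0)=0$. We show by induction on $n\le r$ that, for a graph with $n$ vertices on each side, $r^{25\varphi\Psi(n)}$ intervals of length $2\gamma n$ suffice. Since $\varphi\Psi(r)=O((r/k)L^4)$, this gives (5.6).

We may assume that a perfect matching exists. Let $B$ be a heaviest $\gamma$-stable one. If its weight exceeds the minimum by at most $2\gamma n$, one interval suffices.

Otherwise, form $D_B$ with the weights $w-\gamma\chi_B$. By (3.1) and Lemma 4.1, Lemma 4.2 applies, and $\Delta>\gamma n$. The cover of any $\gamma$-stable $X$ has length at most $\gamma n$, so it satisfies (4.4).

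For $0<\theta<1$ let $S_\theta=\{e\in B:g(e)>\theta\}$. Then $s\le|S_\theta|\le n/2$. Let $F$ be the set of edges of $X$ with exactly one end among the ends of $S_\theta$. Here $C_i(f)$ consists of the single edge of $B$ which meets $f$ in $V_i$. Thus the integral of $|F|$ over $\theta$ is the left side of (4.4), and $|F|\le8\varphi s$ for some $\theta$.

Classify each $X$ by such a pair $(S_\theta,F)$. Since $\varphi s\ge1$, the number of classes is at most

$$r(r^2+1)^{8\varphi s}\le r^{25\varphi s}.$$

Fix a class and put $t=|S_\theta|$. Delete the ends of $F$, and divide the remaining vertices according as they are ends of $S_\theta$ or not. This gives two fixed induced subgraphs, with at most $t$ and at most $n-t$ vertices on each side. For each $X$ in the class, $X-F$ consists of a $\gamma$-stable perfect matching of each subgraph.

Adding intervals for the two subgraphs and translating by $w(F)$, we cover the class by $r^{25\varphi(\Psi(t)+\Psi(n-t))}$ intervals of length $2\gamma n$. Since $k/24\le s\le t\le n/2$, we have

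$$s+\Psi(t)+\Psi(n-t)\le t\log\frac{48t}{k}+(n-t)\log\frac{24n}{k}\le\Psi(n).$$

This completes the induction. Q.E.D.

**Corollary 5.3**: With $N$ as in (5.5) or (5.6), the $k$-optimal solutions have at most $N$ distinct weights, and at most $N$ solutions are strictly $k$-optimal.

(Proof) Put $\gamma=0$. For the second assertion, perturb $w$ so slightly that the strictly $k$-optimal solutions remain $k$-optimal, and so that all solutions have distinct weights. Q.E.D.

## 6. A Primal-Type Algorithm with Short Cycles

### Algorithm for finding a $k$-optimal solution

- 1° Start from any solution $B$.
- 2° Construct $D_B$, and find the least mean length $-\mu$ of a cycle with at most $k$ arcs. If $\mu=0$, stop.
- 3° Cancel a cycle of mean $-\mu$ with the fewest arcs, and return to 2°.

Each iteration takes polynomially many arithmetic operations and independence tests. Indeed, dynamic programming gives a shortest closed walk with exactly $t$ arcs for each $t\le k$. Among those of least mean, the one with the smallest $t$ is a cycle.

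By Lemma 4.1, each step gains at least $1/k$ times as much as the best $k$-exchange, and the algorithm stops only at a $k$-optimal solution. The next theorem therefore covers it. It also covers *steepest descent*, which always makes a $k$-exchange of greatest gain.

**Theorem 6.1**: Consider a sequence of $k$-exchanges, each of which has positive gain at least $1/k$ times the greatest gain then available. For arbitrary real weights, its length is $O(rkm\log m)\cdot N$, with $N$ as in Theorem 5.2. It is thus at most

$$m^{O(r\log^4r/\sqrt k)}$$

for arbitrary matroids, and at most

$$r^{O((r/k)\log^4(2r/k))}$$

for the ordinary assignment problem.

(Proof) Group the steps by the integer power of two, $\gamma$, for which the greatest available gain lies in $(\gamma/2,\gamma]$. The steps of one group start from $\gamma$-stable solutions whose weights differ pairwise by more than $\gamma/(2k)$. By Theorem 5.2, the group has at most $(4rk+1)N$ steps.

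List the nonempty groups by decreasing $\gamma$, and take one greatest available gain from every second group. Each number taken is at most half the preceding one, and is of the form $w\cdot y$ with $y\in\{-1,0,1\}^m$. By Lemma 2.3 there are $O(m\log m)$ groups. Q.E.D.

**Remark 2**: For the ordinary assignment problem with $k\ge\epsilon r$ and $\epsilon>0$ fixed, the number of steps is bounded by a polynomial in $r$ alone. The final solution is $k$-optimal, but need not be optimal.

**Remark 3**: When the original algorithm of [9] selects a smallest negative cycle and finds that it has more than $6k$ arcs, the current solution is $k$-optimal. By Corollary 5.3 this happens in at most $N$ iterations, however ties are broken.

## 7. Lower Bounds

**Theorem 7.1**: Let $25\le k\le r/32$. For each of the following properties there is an ordinary assignment problem of size $r$ which has it.

(a) There are $2^{\lfloor r/(k+1)\rfloor}$ strictly $k$-optimal solutions of distinct weights.

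(b) From some initial solution, every sequence of $k$-exchanges of positive gain which ends at a $k$-optimal solution has $2^{\Omega(r/k)}$ steps.

(c) For some $k$-optimal $B$, every polynomial which is nonzero at $\chi_B$ and vanishes at all lighter solutions has degree $\Omega(r/\sqrt k)$.

(Proof) We use the standard correspondence between assignments and orientations with prescribed in-degrees. Let $H$ be a directed multigraph with $r$ edges and a cost for reversing each edge. Let $V_1$ be its edge set. Let $V_2$ contain as many *slots* for each vertex as its in-degree. Join an edge to the slots of its head with weight 0, and to the slots of its tail with its reversal cost.

A solution determines an orientation with the same in-degrees, and its weight depends only on that orientation. A $k$-exchange reverses an edge-disjoint union of directed cycles with at most $k$ edges in all. Conversely, any directed cycle with at most $k$ edges can be reversed by a $k$-exchange. Smaller examples can be padded to size $r$ with isolated edges.

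(I) *Part (a).* Take $\lfloor r/(k+1)\rfloor$ disjoint cycles of $k+1$ edges, with total reversal costs $1,2,4,\dots$.

(II) *Part (b).* As in [12], each layer of the construction will force two runs of the layer below. The graph is modelled on the doubling relation of the Baumslag–Solitar group [3].

Take vertices $(i,x)$, for $1\le i\le n$ and $x\in\mathbb Z_7$, and one more vertex $o$. The *ring edge* $(i,x)$ joins the vertices $(i,x)$ and $(i,x+1)$, and is *forward* when directed towards the latter. The *spoke* $(i,x)$ leads down from the vertex $(i,x)$ to $(i-1,2x)$. For $i=1$ it is instead a path of two edges down to $o$. There are $14n+7$ edges.

The *face* $F(i,x)$ is the directed pentagon which traverses, in order:

- the ring edge $(i,x)$ forward;
- the spoke $(i,x+1)$ downward;
- if $i>1$, the ring edges $(i-1,2x+1)$ and $(i-1,2x)$ backward;
- the spoke $(i,x)$ upward.

Up to direction, the faces are the only cycles with at most five edges. This is clear for cycles through $o$, and a whole ring has seven edges. Without $o$, the spokes form seven disjoint paths, and each ring edge joins different paths. Any other such cycle thus has at least two ring edges and exactly two spokes. It makes $a\ne0$ signed steps on a ring and $b$ on the ring below, where $2a\equiv b\pmod 7$ and $|a|+|b|\le3$. Hence $(a,b)=\pm(1,2)$.

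Replace every edge by a path of $\lfloor k/5\rfloor$ edges. Each path stays consistently directed, because its inner vertices have in-degree one. Since $5\lfloor k/5\rfloor\le k<6\lfloor k/5\rfloor$, a $k$-exchange which changes the orientation reverses exactly one pentagon.

Let a ring edge of level $i$ cost $3^i$ more when forward than when backward, and let spokes cost nothing. Reversing a face directed as above has positive gain, since $3^i>2\cdot3^{i-1}$. The opposite operation has negative gain.

Initially, let the spokes $(i,0)$ point up and all other spokes down. Let ring $n$ be forward and the other rings backward. Let $T_i$ count the faces of level $i$ reversed so far, and put $U_i=2T_{i+1}$ for $i<n$ and $U_n=7$. The following statements hold throughout.

- $0\le U_i-T_i\le7$.
- The only upward spoke of level $i$ has index $T_i\bmod7$.
- The forward edges of ring $i$ have indices $T_i,\dots,U_i-1\pmod 7$.

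Indeed, in such a state the only candidate at level $i$ is $F(i,T_i)$. It is available exactly when $T_i<U_i$ and either $i=1$ or $U_{i-1}-T_{i-1}\le5$. Reversing it preserves the three statements.

If $T_i<U_i$ for some $i$, then the least such $i$ has an available face. So the process stops only when $T_i=U_i$ for all $i$, that is, after $7(2^n-1)$ steps. The size of the instance is $\lfloor k/5\rfloor(14n+7)$, so we may take $n=\Omega(r/k)$.

(III) *Part (c).* Put $q=\lceil\sqrt k\rceil$ and take a $q\times q$ grid of unit squares. Replace each interior segment by two opposite edges of reversal cost 1. Replace each boundary segment by a counterclockwise path of $q$ edges with total reversal cost $-1$. This uses at most $8q^2\le32k$ edges. Take $b=\lfloor r/(8q^2)\rfloor\ge1$ disjoint copies, and let $B$ be a solution with the given orientation.

A directed cycle with at most $k$ edges uses $t\le q$ boundary segments. If it uses segments of two opposite sides, it has at least $2q-t\ge t$ interior segments. Otherwise, for each boundary segment used, it must cross the same row or column again along an interior segment, and these segments are distinct. In either case its cost is nonnegative. Thus $B$ is $k$-optimal.

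Let $y$ be the incidence vector of a set of squares. Reverse the counterclockwise boundary of this set, which preserves in-degrees. At each vertex, fill the slots by a fixed rule which depends only on the directions of the incident edges and agrees with $B$ when these are unchanged. We get a solution $X(y)$ with $X(0)=B$. Each coordinate of $\chi_{X(y)}$ depends on at most four coordinates of $y$.

When all squares are chosen the weight is $-4qb$, and removing one square changes it by at most 4. Hence $X(y)$ is lighter than $B$ whenever $y$ has fewer than $qb$ zeros.

Let $p$ be a polynomial as in (c), of degree $d$. Write $p(\chi_{X(y)})$ as a multilinear polynomial in the variables $1-y_j$. It is not identically zero, and its degree is at most $4d$. It vanishes whenever fewer than $qb$ of these variables equal 1, so all its coefficients of degree less than $qb$ are zero. Therefore $d\ge qb/4=\Omega(r/\sqrt k)$. Q.E.D.

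**Remark 4**: For arbitrary matroids a gap remains between the exponents $r/k$ and $r/\sqrt k$, both for the number of steps and for the number of strict local optima. We have not closed it. Part (c) shows that it cannot be closed by lowering the degree in Theorem 5.1. The proof of (5.6) avoids this obstacle by fixing the few edges which cross a cut, in the spirit of graph decompositions such as [4,14]. With general matroids, fixing these edges need not separate the two sides.

## References

[1] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, Journal of the ACM, 45 (1998), 753–782.

[2] L. Babai and P. Frankl, Linear Algebra Methods in Combinatorics (University of Chicago, 1992).

[3] G. Baumslag and D. Solitar, Some two-generator one-relator non-Hopfian groups, Bulletin of the American Mathematical Society, 68 (1962), 199–201.

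[4] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, Proceedings of FOCS (2022).

[5] R. A. Brualdi, Comments on bases in dependence structures, Bulletin of the Australian Mathematical Society, 1 (1969), 161–167.

[6] J. Cibulka, Maximum size of reverse-free sets of permutations, SIAM Journal on Discrete Mathematics, 27 (2013), 232–239.

[7] W. Cui and S. Fujishige, A primal algorithm for the submodular flow problem with minimum-mean cycle selection, Journal of the Operations Research Society of Japan, 31 (1988), 431–441.

[8] A. Frank, A weighted matroid intersection algorithm, Journal of Algorithms, 2 (1981), 328–336.

[9] S. Fujishige, A primal approach to the independent assignment problem, Journal of the Operations Research Society of Japan, 20 (1977), 1–15.

[10] R. Ganian, H. P. Hoang, C. Komusiewicz and N. Morawietz, A parameterized-complexity framework for finding local optima, arXiv:2601.00560 (2026).

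[11] A. V. Goldberg and R. E. Tarjan, Finding minimum-cost circulations by canceling negative cycles, Journal of the ACM, 36 (1989), 873–886.

[12] S. Heimann, H. P. Hoang and S. Hougardy, Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment, arXiv:2610.31513 (2026).

[13] J. Lee, M. Sviridenko and J. Vondrák, Submodular maximization over multiple matroids via generalized exchange properties, Mathematics of Operations Research, 35 (2010), 795–806.

[14] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, Journal of the ACM, 46 (1999), 787–832.

[15] B. Manthey and J. van Rhijn, Counting locally optimal tours in the TSP, Proceedings of MFCS (2025), Article 73.

[16] K. Murota, Valuated matroid intersection II: algorithms, SIAM Journal on Discrete Mathematics, 9 (1996), 562–576.

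[17] T. Radzik, Newton's method for fractional combinatorial optimization, Proceedings of FOCS (1992), 659–669.

[18] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency (Springer, Berlin, 2003).

[19] P. D. Seymour, Packing directed circuits fractionally, Combinatorica, 15 (1995), 281–288.
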